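\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The Resolution Limit of High-Dimensional Ising Model Selection with Unknown Misclassification Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong an edge of an Ising model must be in order to be selected when the nodes are misclassified independently, at unknown and unequal rates of at most $\gamma$. For models of width $\omega$ with couplings at most $\omega/d$, where $d\ge2$ is an integer, the limit is $(1+o(1))\gamma d\sinh^2(2\omega/d)$ as $\gamma\to0$, uniformly in $d$. With no bound other than the width it is $(2+o(1))\gamma\sinh^2\omega$, and in that case we also find its order for every $\gamma<1/2$ and every $\omega$. A polynomial-time algorithm attains these limits with a sample size logarithmic in the number of nodes. It needs no incoherence condition and no assumption on the graph. In particular, models of bounded width with comparable edge weights can be recovered exactly at a misclassification rate that does not shrink with the degree.
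\end{abstract}

\section{Introduction}

This paper studies which edges of a graphical model can still be found when the node states are recorded with error and the error rates are unknown. \citet{SH} introduced the misclassified Ising model to describe thresholded fMRI data. They proved a selection guarantee for edges above a level that stays positive as the sample grows. We identify the smallest such level that any method can achieve.

Selection from correctly recorded data is well understood. \citet{RWL} analyze $\ell_1$-regularized logistic regression under an incoherence condition, and \citet{SW} give information-theoretic bounds. \citet{VMLC} and \citet{KM} dispense with incoherence. Their sample sizes are logarithmic in the number of nodes and exponential in the total coupling at a node.

Less is known under misclassification. When the rates are known, \citet{GKK} recover any graph of bounded width using an unbiased version of the interaction screening objective. When the rates are unknown and the graph is a tree, \citet{KSC} recover it up to exchanges of leaves with their neighbors; see also \citet{TYT}. For general graphs of bounded degree, \citet{BMS} show that exhaustive neighborhood search tolerates sufficiently small noise. They also show that unknown noise can make a path on three nodes indistinguishable from a triangle. A separate literature lets an adversary replace a fraction of the observations \citep{LSSDK,PSBR,DKSS}. In our setting nearly every observation may contain errors.

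Our main result is that the ambiguity between a path and a triangle, summed over the common neighbors of two nodes, is to first order the only obstacle to selection. We obtain upper and lower bounds whose leading constants agree, with a relative error that does not depend on the degree or the number of nodes. To our knowledge, even the order of this limit was not previously known.

Section \ref{sec:theory} defines the model and states the guarantees. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:ex} works through two examples and compares our bounds with earlier ones. The proofs are in the appendices.

\section{The Model and Theoretical Guarantees}\label{sec:theory}

We first fix the model class, then recall the existing guarantee, and then state our results. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive absolute constants that may change from line to line.

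\subsection{Ising Model}

Let $V=\{1,\dots,p\}$ with $p\ge3$, and let $X\in\{-1,1\}^p$ have mass function
\[
P_{\theta^*}(x)\propto\exp\Big\{\sum_{s<t}\theta^*_{st}x_sx_t\Big\},
\]
where $\theta^*$ is symmetric with zero diagonal. The edge set is $E=\{(s,t):\theta^*_{st}\ne0\}$. For $0<b\le\omega$, let $\mathcal M(\omega,b)$ be the class of parameters with
\[
\max_s\sum_t|\theta^*_{st}|\le\omega,\qquad \max_{s,t}|\theta^*_{st}|\le b .
\]
The first quantity is called the \emph{width}. Taking $b=\omega$ removes the second constraint. The degrees are unrestricted.

\subsection{Misclassified Ising Model}

We observe $n$ independent copies of $\tilde X$, where $\tilde x_s=x_s(1-2\xi_s)$. The $\xi_s\sim\mathrm{Bernoulli}(\gamma_s)$ are independent of each other and of $X$. The rates are unknown, apart from a bound $\gamma_s\le\gamma<1/2$. We write $\eta_s=1-2\gamma_s$.

Extended Theorem 1 of \citet{SH} concerns the estimator of \citet{RWL}, called \emph{RWL}, applied to these data. Let $d$ be the maximum degree, and let $S_{max}$ be the largest absolute entry of the expected logistic score at $\theta^*$. The theorem assumes an eigenvalue bound $C_{min}$ and incoherence for the misclassified information matrix, a bound of order $1/d$ on $S_{max}$, and $n$ at least of order $d^3\log p$. It concludes that RWL selects no false edge, and selects every edge above a level that is at least
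\begin{equation}\label{eq:SH}
40\sqrt d\,S_{max}/C_{min}.
\end{equation}

We ask for the best level in a conclusion of this form. The \emph{resolution limit} $\alpha^*(\gamma,\omega,b)$ is the infimum of all $\alpha$ with the following property. For every $p$ there are estimators $\hat E$ such that
\[
P\big(\{(s,t):|\theta^*_{st}|>\alpha\}\subset\hat E\subset E\big)\to1\qquad(n\to\infty)
\]
for every $\theta^*\in\mathcal M(\omega,b)$ and all rates $\gamma_s\le\gamma$. The estimators may use $\gamma$, $\omega$ and $b$.

\subsection{Theoretical Guarantees}

Put $\bar v=\min(2b,\omega)$ and $N=\lfloor2\omega/\bar v\rfloor$, and define
\[
\Psi=\Psi(\omega,b)=N\sinh^2\bar v+\sinh^2(2\omega-N\bar v).
\]
By convexity, $\Psi$ is the maximum of $\sum_t\sinh^2v_t$ subject to $0\le v_t\le\bar v$ and $\sum_tv_t\le2\omega$. It equals $2\sinh^2\omega$ if $b\ge\omega/2$, and $d\sinh^2(2b)$ if $b=\omega/d$ for an integer $d\ge2$. For $\delta\in(0,1)$ set
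\[
\rho=(1+\omega)e^{2\omega}\gamma,\qquad
\lambda_n=(1+\omega)e^{5\omega}\sqrt{\frac{\log(np/\delta)}{n}} .
\]
The estimators $\hat E_1$ and $\hat E_2$ below are defined in Section \ref{sec:alg}. Each takes $O(n^2p^3)$ operations.

\medskip
\noindent\textbf{Theorem 1 (Sharp constant).} \emph{There are absolute constants $c$ and $C$ for which the following holds. Let $\theta^*\in\mathcal M(\omega,b)$, and suppose that $\rho\le c$ and $\lambda_n\le c$. Then with probability at least $1-\delta$:}
\begin{itemize}
\item[(a)] \emph{$\hat E_1$ contains no pair outside $E$.}
\item[(b)] \emph{$\hat E_1$ contains every edge with $|\theta^*_{rs}|\ge(1+C\rho)\gamma\Psi+C\lambda_n$.}
\end{itemize}
\emph{Conversely, if $\rho\le1/4$ and $p\ge N+3$:}
\begin{itemize}
\item[(c)] \emph{There are $\theta,\theta'\in\mathcal M(\omega,b)$ with $\theta_{12}=0$ and $\theta'_{12}\ge(1-2\rho)\gamma\Psi$, and rates at most $\gamma$ for each, that give the same law of $\tilde X$.}
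\end{itemize}
\emph{Hence $\alpha^*(\gamma,\omega,b)=(1+O(\rho))\,\gamma\,\Psi(\omega,b)$ for $\rho\le c$.}

\medskip
When only the width is bounded, we can drop the restriction on $\rho$ at the cost of a constant factor.

\medskip
\noindent\textbf{Theorem 2 (All rates and widths).} \emph{Let $\omega>0$, $0\le\gamma<1/2$ and $H=\log(1+\gamma\sinh^2\omega)$. Suppose that $\theta^*\in\mathcal M(\omega,\omega)$ and $\lambda_n\le c$. Then with probability at least $1-\delta$, the set $\hat E_2$ contains no pair outside $E$ and contains every edge with $|\theta^*_{rs}|\ge C(H+\lambda_n)/(1-2\gamma)^2$. Moreover,}
\[
c\min\Big\{\omega,\frac{H}{(1-2\gamma)^2}\Big\}\le\alpha^*(\gamma,\omega,\omega)\le C\min\Big\{\omega,\frac{H}{(1-2\gamma)^2}\Big\}.
\]

Theorem 1 is proved in Appendix \ref{app:1} and Theorem 2 in Appendix \ref{app:2}.

For fixed $\omega$ and $\delta$, making $\lambda_n$ a small multiple of $\alpha$ takes $O(\alpha^{-2}\log(p/\alpha))$ observations. Order $\alpha^{-2}\log p$ is necessary even without misclassification \citep{SW}. We have not optimized the dependence of $\lambda_n$ on $\omega$.

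\section{Algorithm for Selecting Edges}\label{sec:alg}

The algorithm treats each pair $r<s$ separately. Write $x=x_r$, $y=x_s$ and $z=(x_t)_{t\in U}$, where $U=V\setminus\{r,s\}$. For $\sigma=\pm1$ and a real function $f$, define
\[
A_\sigma(f)=\mathrm E\big[\mathbf 1(\tilde x\tilde y=\sigma)\,e^{-\tilde xf(\tilde z)}\big].
\]
Without misclassification, $\theta^*_{rs}=\frac12\log(\min_fA_+(f)/\min_fA_-(f))$; see (\ref{eq:rep}) below. We estimate the two minimum values and then remove as much of the bias as the bound $\gamma$ permits.

Several ingredients are borrowed. The loss is a version, for a pair of nodes, of the interaction screening objective of \citet{VMLC}. Errors in $f$ affect the minimum only at second order, as in doubly robust estimation of odds ratios \citep{TRR}. The fitting step follows \citet{GKK}, except that we correct only two nodes and search over their rates. The extrapolation step is a linear form of SIMEX \citep{CS,KML}.

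Assume that $n$ is even, and split the sample into two halves.

\subsection{Fitting Step}

Let $\mathcal G$ consist of $\lceil\sqrt n\rceil+1$ equally spaced points from $0$ to $e^{-2\omega}/4$. For trial rates $g,g'\in\mathcal G$ and $w\in\mathbb R^U$, the corrected loss of one observation is
\[
\ell(w)=\frac14\sum_{a=\pm1}\Big(1+\frac{a\tilde x}{1-2g}\Big)\Big(1+\frac{\sigma a\tilde y}{1-2g'}\Big)e^{-a\ip{w}{\tilde z}} .
\]
Run exponentiated gradient descent \citep{KW} on the first half of the sample, over the ball $\|w\|_1\le3\omega$. Thus the iterate $w_i$ is the average of the vertices $\nu$ of the ball, with weights proportional to
\[
\exp\Big\{-\zeta\sum_{j<i}\ip{\nabla\ell_j(w_j)}{\nu}\Big\},\qquad\zeta=\frac{\sqrt{\log(2p)/n}}{\omega e^{3\omega}} .
\]
Let $\hat w^{g,g'}_\sigma$ be the mean of $w_1,\dots,w_{n/2}$.

\subsection{Validation Step}

Misclassification of $x$ and $y$ makes the best $f$ nonlinear. For $a=\pm1$ and real $h$,
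\begin{equation}\label{eq:link}
(1-g)e^{ah}+ge^{-ah}=m_g(h)\,e^{a\phi_g(h)},
\end{equation}
where
\[
m_g(h)=\sqrt{1+4g(1-g)\sinh^2h},\qquad\phi_g(h)=\artanh\big((1-2g)\tanh h\big).
\]
Let $\psi_g(h)=h-\phi_g(h)$ for $|h|\le\omega$, and extend $\psi_g$ continuously by a constant on each side. Writing $f_\sigma=\ip{\hat w_\sigma^{g,g'}}{\cdot}$, form the candidates
\[
f^{g,g'}_\sigma=f_\sigma-\psi_g\Big(\frac{f_++f_-}2\Big)-\sigma\psi_{g'}\Big(\frac{f_+-f_-}2\Big).
\]
Estimate each $A_\sigma(f_\sigma^{g,g'})$ by its average over the second half of the sample. Let $\hat A_\sigma$ be the smallest of these estimates over $g,g'\in\mathcal G$, and set
\[
\hat\theta_{rs}=\tfrac12\log(\hat A_+/\hat A_-).
\]
If either $\hat A_\sigma$ is zero, set $\hat\theta_{rs}=0$.

\subsection{Extrapolation Step}

The leading bias of $\hat\theta_{rs}$ turns out to be $\sum_t\gamma_t\sinh(2\theta^*_{rt})\sinh(2\theta^*_{st})$. To center it, flip every entry of the data independently with probability $\gamma/2$. Repeat the two steps above on the new data to obtain $\hat\theta'_{rs}$. With an absolute constant $C_1$ fixed in the proofs, define
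\begin{align*}
\hat E_1&=\big\{(r,s):|2\hat\theta_{rs}-\hat\theta'_{rs}|>\tfrac12\gamma\Psi+C_1(\rho\gamma\Psi+\lambda_n)\big\},\\
\hat E_2&=\big\{(r,s):|\hat\theta_{rs}|>C_1(H+\lambda_n)\big\}.
\end{align*}
There are $O(p^2)$ pairs and $O(n)$ choices of $(g,g')$, and each fit costs $O(np)$ operations.

\section{Examples}\label{sec:ex}

\subsection{Comparable Edge Weights}

Since $\Psi\le(2\omega/\bar v)\sinh^2\bar v$ and $\sinh\bar v\le\bar ve^{\omega}$, we have
\begin{equation}\label{eq:psib}
\gamma\Psi\le4\rho b .
\end{equation}
Suppose that every edge has $|\theta^*_{st}|\ge b/2$. By Theorem 1 and (\ref{eq:psib}), $\hat E_1=E$ with probability at least $1-\delta$ whenever
\[
\gamma\le\frac{c\,e^{-2\omega}}{1+\omega}\qquad\text{and}\qquad\lambda_n\le c\min(b,1).
\]
For fixed $\omega$ and $\delta$, and $b=\omega/d$ with $d\le p$, this is exact recovery from $O(d^2\log p)$ observations. The permitted misclassification rate is free of $d$.

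For comparison, take a star with $d$ edges of weight $b=\omega/d\le1$ and all rates equal to $\gamma$. For a leaf $r$ and the center $t$, the expected score has absolute value
\[
\big|\mathrm E[\tilde x_t(\tilde x_r-\tanh(b\tilde x_t))]\big|=4\gamma(1-\gamma)\tanh b .
\]
As $C_{min}\le1$, the level (\ref{eq:SH}) exceeds $b$ unless $\gamma=O(d^{-1/2})$. The earlier theorem also asks for order $d^3\log p$ observations.

An analysis that uses only the frequency of errors cannot give our result. Start from the empty graph, and overwrite $x_2$ by $x_1$ with probability $2\gamma$. Each node is then wrong with probability at most $\gamma$, and the data follow an Ising model with an edge of weight $\artanh2\gamma$. Such an analysis therefore needs $\gamma=O(1/d)$ for weights of order $1/d$.

\subsection{The Four-Cycle}

Take a four-cycle with all weights equal to $\omega/2$, and misclassify two opposite nodes at rate $\gamma$. Appendix \ref{app:lower} shows that the data follow exactly an Ising model of width at most $\omega$. In that model the other two nodes are joined by an edge of weight
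\begin{equation}\label{eq:cycle}
\tfrac12\log\big(1+4\gamma(1-\gamma)\sinh^2\omega\big).
\end{equation}
By Theorem 1, no model of width $\omega$, on any number of nodes, is worse to first order in $\gamma$.

\section{Conclusion}

Unknown misclassification rates impose a floor on the weight of the edges that can be selected. We have computed this floor to first order, and have given an efficient algorithm that reaches it on every graph in the class.

The results have limits. They use independence of the errors across nodes, which is part of the misclassified Ising model but is not needed in the proof of \citet{SH}. Our sample size is exponential in the width. Some exponential dependence is unavoidable in the worst case \citep{SW}, but bounds in terms of $C_{min}$ can be smaller for particular wide models. When $\rho$ is not small, we know $\alpha^*$ only up to constants, and only for $b=\omega$. The exact constant in that range remains open.

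\begin{thebibliography}{99}
\bibitem[Bresler et al.(2013)]{BMS} Bresler, G., E. Mossel, and A. Sly (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.} 42, 563--578.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL} Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Cook and Stefanski(1994)]{CS} Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
\bibitem[Diakonikolas et al.(2021)]{DKSS} Diakonikolas, I., D. M. Kane, A. Stewart, and Y. Sun (2021). Outlier-robust learning of Ising models under Dobrushin's condition. In \emph{COLT}.
\bibitem[Dobrushin(1970)]{Dob} Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.} 15, 458--486.
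\bibitem[Fisher(1959)]{Fis} Fisher, M. E. (1959). Transformations of Ising models. \emph{Phys. Rev.} 113, 969--981.
\bibitem[Goel et al.(2019)]{GKK} Goel, S., D. M. Kane, and A. R. Klivans (2019). Learning Ising models with independent failures. In \emph{COLT}.
\bibitem[Katiyar et al.(2020)]{KSC} Katiyar, A., V. Shah, and C. Caramanis (2020). Robust estimation of tree structured Ising models. arXiv:2006.05601.
\bibitem[Kivinen and Warmuth(1997)]{KW} Kivinen, J. and M. K. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132, 1--63.
\bibitem[Klivans and Meka(2017)]{KM} Klivans, A. and R. Meka (2017). Learning graphical models using multiplicative weights. In \emph{FOCS}.
\bibitem[K\"uchenhoff et al.(2006)]{KML} K\"uchenhoff, H., S. M. Mwalili, and E. Lesaffre (2006). A general method for dealing with misclassification in regression: the misclassification SIMEX. \emph{Biometrics} 62, 85--96.
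\bibitem[Lindgren et al.(2018)]{LSSDK} Lindgren, E. M., V. Shah, Y. Shen, A. G. Dimakis, and A. Klivans (2018). On robust learning of Ising models. Workshop paper.
\bibitem[Prasad et al.(2020)]{PSBR} Prasad, A., V. Srinivasan, S. Balakrishnan, and P. Ravikumar (2020). On learning Ising models under Huber's contamination model. In \emph{NeurIPS}.
\bibitem[Ravikumar et al.(2010)]{RWL} Ravikumar, P., M. J. Wainwright, and J. D. Lafferty (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38, 1287--1319.
\bibitem[Santhanam and Wainwright(2012)]{SW} Santhanam, N. P. and M. J. Wainwright (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58, 4117--4134.
\bibitem[Sinclair and Hooker(2017)]{SH} Sinclair, D. G. and G. Hooker (2017). An expectation maximization algorithm for high-dimensional model selection for the Ising model with misclassified states. arXiv:1704.05995.
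\bibitem[Tandon et al.(2021)]{TYT} Tandon, A., A. H. J. Yuan, and V. Y. F. Tan (2021). SGA: a robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917.
\bibitem[Tchetgen Tchetgen et al.(2010)]{TRR} Tchetgen Tchetgen, E. J., J. M. Robins, and A. Rotnitzky (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97, 171--180.
\bibitem[Vuffray et al.(2016)]{VMLC} Vuffray, M., S. Misra, A. Y. Lokhov, and M. Chertkov (2016). Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{NIPS}.
\end{thebibliography}

\appendix

\section{Proof of Theorem 1}\label{app:1}

We set up the notation, deduce parts (a) and (b) from three lemmas, prove the lemmas, and finish with part (c).

\subsection{Notation}

Fix $r<s$, and write $\theta=\theta^*_{rs}$ and $\varepsilon=\gamma e^{2\omega}\le\rho$. With $t$ ranging over $U$, put
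\[
h=\sum_t\theta^*_{rt}z_t,\quad h'=\sum_t\theta^*_{st}z_t,\quad u_{\sigma t}=\theta^*_{rt}+\sigma\theta^*_{st},\quad v_t=|\theta^*_{rt}|+|\theta^*_{st}|.
\]
Then $\ip{u_\sigma}{z}=h+\sigma h'$ and $|h|,|h'|\le\omega-|\theta|$. The width bound at node $t$ gives $v_t\le\omega$. Hence $|u_{\sigma t}|\le v_t\le\bar v$ and $\sum_tv_t\le2\omega$.

Let $\mu$ be the Ising law on $U$ obtained by deleting the nodes $r$ and $s$. The symbol $\EE$ denotes expectation when $z\sim\mu$ and $\tilde z$ is its misclassified copy. We have
\[
P_{\theta^*}(x,y,z)=Z^{-1}\mu(z)e^{\theta xy+xh+yh'},\qquad Z\le4e^{2\omega-|\theta|}.
\]
Summing over the four error patterns at $r$ and $s$ shows that $(\tilde x,\tilde y,z)$ has mass function $P_{\theta^*}B$, where
\begin{align*}
B(x,y,z)={}&(1-\gamma_r)(1-\gamma_s)+\gamma_r\gamma_se^{-2xh-2yh'}\\
&+e^{-2\theta xy}\big[\gamma_r(1-\gamma_s)e^{-2xh}+\gamma_s(1-\gamma_r)e^{-2yh'}\big].
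\end{align*}
Therefore
\begin{equation}\label{eq:rep}
A_\sigma(f)=\frac{e^{\sigma\theta}}Z\sum_{a=\pm1}\EE\Big[B(a,\sigma a,z)\,e^{a(\ip{u_\sigma}{z}-f(\tilde z))}\Big].
\end{equation}
Since $B\ge1/4$ and $e^{\sigma\theta}/Z\ge e^{-2\omega}/4$,
\begin{equation}\label{eq:floor}
A_\sigma(f)\ge e^{-2\omega}/8\quad\text{for every }f .
\end{equation}

Let $\chi(w)=\cosh w-1$, and define
\[
R_\sigma(f)=\EE\,\chi\big(\ip{u_\sigma}{z}-f(\tilde z)\big),\qquad S_\sigma=\sum_t\gamma_t\chi(2u_{\sigma t}),\qquad w^\circ_{\sigma t}=u_{\sigma t}/\eta_t .
\]
A vector $w$ used as an argument of $A_\sigma$ or $R_\sigma$ stands for the function $\ip{w}{\cdot}$. From $\chi(2u)=2\sinh^2u$ and $\Psi\le2\sinh^2\omega$ we get
\begin{equation}\label{eq:S}
0\le S_\sigma\le2\gamma\Psi\le\varepsilon .
\end{equation}

We also need bounds on $\psi_g$. For $|w|\le\omega$ and $g\le1/2$,
\[
\psi_g(w)=\frac12\log\frac{1-g+ge^{2w}}{1-g+ge^{-2w}},\qquad\psi_g'(w)=1-\frac{1-2g}{m_g(w)^2},\qquad1\le m_g(w)^2\le1+ge^{2\omega},
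\]
and $|\partial_g\psi_g(w)|\le|\sinh2w|$. It follows that, for all real $w$ and $w'$,
\begin{equation}\label{eq:psi}
|\psi_g(w)|\le\tfrac32ge^{2\omega},\quad|\psi_g(w)-\psi_g(w')|\le3ge^{2\omega}\min(|w-w'|,1),\quad|\partial_g\psi_g(w)|\le e^{2\omega}.
\end{equation}

\subsection{Proof of Parts (a) and (b)}

The first lemma handles errors at the nodes in $U$. It shows that a rescaled linear function is nearly the best of all predictors of $\ip{u_\sigma}{z}$. The error term is relative, which is what makes the theorem uniform in the degree.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $\rho\le c$. Then $R_\sigma(w^\circ_\sigma)\le(1+C\rho)S_\sigma$, and $R_\sigma(f)\ge(1-C\rho)S_\sigma$ for every $f$.}
\medskip

The second lemma handles errors at $r$ and $s$.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $\varepsilon\le1$. Given functions $f_+$ and $f_-$, put}
\[
\kappa_\sigma=\psi_{\gamma_r}\big(\tfrac12(f_++f_-)\big)+\sigma\psi_{\gamma_s}\big(\tfrac12(f_+-f_-)\big).
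\]
\emph{There is a number $K_0$, depending neither on $\sigma$ nor on $f$, such that for every $f$}
\[
\log A_\sigma(f-\kappa_\sigma)=K_0+\sigma\theta+\log(1+\tilde R)+O(\varepsilon|\theta|),
\]
\emph{where $\tilde R\ge0$ and $|\tilde R-R_\sigma(f)|\le C\varepsilon\{R_\sigma(f)+R_+(f_+)+R_-(f_-)\}$.}
\medskip

The third lemma handles sampling error, for any $\gamma<1/2$.

\medskip
\noindent\textbf{Lemma 3.} \emph{Let $\lambda_n\le c$. With probability at least $1-\delta/2$, the following hold for all pairs and both $\sigma$.}
\begin{itemize}
\item[(i)] $|\log\hat A_\sigma-\min_{g,g'}\log A_\sigma(f_\sigma^{g,g'})|\le C\lambda_n$.
\item[(ii)] $\log A_\sigma(f^{0,0}_\sigma)\le\log A_\sigma(u_\sigma)+C\lambda_n$.
\item[(iii)] \emph{If $\varepsilon\le1/6$ and $(g,g')$ is a grid point nearest to $(\gamma_r,\gamma_s)$, then $R_\sigma(\hat w_\sigma^{g,g'})\le R_\sigma(w^\circ_\sigma)+C\lambda_n$.}
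\end{itemize}

Work on the event of Lemma 3, and abbreviate $\Delta=\rho\gamma\Psi+\lambda_n$. Take $(g,g')$ as in (iii). Let $f_\sigma=\ip{\hat w^{g,g'}_\sigma}{\cdot}$, and define $\kappa_\sigma$ from these two functions. By (iii), Lemma 1 and (\ref{eq:S}),
\[
R_\sigma(f_\sigma)\le S_\sigma+C\Delta\le C(\gamma\Psi+\lambda_n).
\]
By (\ref{eq:psi}) and the grid spacing, $f_\sigma^{g,g'}$ and $f_\sigma-\kappa_\sigma$ differ by at most $n^{-1/2}$ everywhere. So their values of $\log A_\sigma$ differ by at most $n^{-1/2}$. Lemma 2 with $f=f_\sigma$, together with (i), gives
\[
\log\hat A_\sigma\le K_0+\sigma\theta+S_\sigma+C(\rho|\theta|+\Delta).
\]

For the reverse bound, write any candidate in the form $f-\kappa_\sigma$. Lemmas 1 and 2 give
\[
\tilde R\ge(1-C\varepsilon)R_\sigma(f)-C\varepsilon(\gamma\Psi+\lambda_n)\ge S_\sigma-C\Delta .
\]
The function $\log(1+\cdot)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Also $\log(1+S_\sigma)\ge S_\sigma-S_\sigma^2\ge S_\sigma-2\Delta$ by (\ref{eq:S}). Hence $\log(1+\tilde R)\ge S_\sigma-C\Delta$ for every candidate. Combining the two bounds,
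\[
\log\hat A_\sigma=K_0+\sigma\theta+S_\sigma+O(\rho|\theta|+\Delta).
\]
Now put $J_t=\sinh(2\theta^*_{rt})\sinh(2\theta^*_{st})=\sinh^2u_{+t}-\sinh^2u_{-t}$. Subtracting the cases $\sigma=\pm1$ yields
\begin{equation}\label{eq:bias}
\hat\theta_{rs}=\theta+\sum_t\gamma_tJ_t+O(\rho|\theta|+\Delta),\qquad\sum_t|J_t|\le\sum_t\sinh^2v_t\le\Psi .
\end{equation}

After the extra flips, the data form a sample from the same Ising model with rates $\gamma'_t=\gamma_t+\gamma/2-\gamma\gamma_t\le2\gamma$. Outside a further event of probability $\delta/2$, (\ref{eq:bias}) therefore holds for $\hat\theta'_{rs}$ with $\gamma'_t$ in place of $\gamma_t$. Since $|2\gamma_t-\gamma_t'|\le\gamma/2+\gamma^2$, for a large enough $C_1$ we have
\[
|2\hat\theta_{rs}-\hat\theta'_{rs}-\theta|\le\tfrac12\gamma\Psi+C_1\Delta+C_1\rho|\theta| .
\]
If $\theta=0$, the pair is not selected. If $(1-C_1\rho)|\theta|>\gamma\Psi+2C_1\Delta$, it is selected. Taking $c\le1/(2C_1)$ proves (a) and (b). \hfill$\square$

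\subsubsection{Proof of Lemma 1}

We drop the subscript $\sigma$.

\emph{Upper bound.} We have $\ip{u}{z}-\ip{w^\circ}{\tilde z}=\sum_t2w^\circ_tz_t(\xi_t-\gamma_t)$. Let $q_t(w)=\mathrm Ee^{w(\xi_t-\gamma_t)}-1$, which is nonnegative by Jensen's inequality. Because $\chi(kw)\le k^2\chi(w)$ for $|k|\le1$,
\[
q_t(w)+q_t(-w)=2\,\mathrm E\chi(w(\xi_t-\gamma_t))\le2\gamma_t\chi(w).
\]
Set $Q_\pm=\sum_tq_t(\pm2w_t^\circ z_t)$ and $S'=\sum_t\gamma_t\chi(2w^\circ_t)$. Then $Q_\pm\ge0$ and $Q_++Q_-\le2S'$. By independence of the $\xi_t$,
\[
1+R(w^\circ)\le\tfrac12\EE\big[e^{Q_+}+e^{Q_-}\big]\le\tfrac12\big(1+e^{2S'}\big)\le1+S'e^{2S'} .
\]
The function $\log(\sinh w/w)$ is $1$-Lipschitz, so $|\sinh w^\circ_t|\le\eta_t^{-1}e^{\omega(1/\eta_t-1)}|\sinh u_t|$. Thus $S'\le(1+C\rho)S$. As $S\le\rho$ by (\ref{eq:S}), the upper bound follows.

\emph{Lower bound.} Condition on $\tilde z$, and ignore the variables $\xi_t$ with $\gamma_t=0$, which vanish. Then $\ip uz=\ip u{\tilde z}+\ip l\xi$ with $l_t=-2u_t\tilde z_t$. Let $K(\tau)=\log\EE[e^{\tau\ip l\xi}\mid\tilde z]$. For any value of $f(\tilde z)$, the arithmetic-geometric mean inequality gives
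\begin{equation}\label{eq:K}
\EE\big[\chi(\ip uz-f(\tilde z))\mid\tilde z\big]\ge e^{(K(1)+K(-1))/2}-1\ge\frac12\int_{-1}^1(1-|\tau|)K''(\tau)\,d\tau .
\end{equation}
Fix $\tau\in[-1,1]$. Let $\nu_\tau$ be the conditional law of $\xi$ tilted by $e^{\tau\ip l\xi}$, so that $K''(\tau)$ is the variance of $\ip l\xi$ under $\nu_\tau$. Under $\nu_\tau$, the odds of $\xi_t=1$ given the other coordinates are
\begin{equation}\label{eq:odds}
\frac{\gamma_t}{1-\gamma_t}\exp\Big\{\tau l_t-2\tilde z_t\sum_{j\in U}\theta^*_{tj}z_j\Big\}
=o_t\exp\Big\{\tau l_t+4\sum_{j\in U}\theta^*_{tj}\tilde z_t\tilde z_j\xi_j\Big\},
\end{equation}
where $o_t=\frac{\gamma_t}{1-\gamma_t}\exp\{-2\tilde z_t\sum_{j\in U}\theta^*_{tj}\tilde z_j\}$. We have $\sum_{j\in U}|\theta^*_{tj}|\le\omega-v_t$ and $|l_t|\le2v_t$. So the odds, and hence the conditional probability of $\xi_t=1$, are at most $2\varepsilon$. The derivative of the logistic function is at most its value. Changing $\xi_j$ therefore changes this conditional probability by at most $8\varepsilon|\theta^*_{tj}|$.

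We bound the covariances by the comparison argument of \citet{Dob}. Run Gibbs samplers for $\nu_\tau(\cdot\mid\xi_t=1)$ and $\nu_\tau(\cdot\mid\xi_t=0)$, updating the same random site in both with an optimal coupling. Any stationary law of the joint chain is a coupling of these two laws. Its disagreement probabilities satisfy $d_t=1$, and $d_j\le8\varepsilon\sum_k|\theta^*_{jk}|d_k$ for $j\ne t$. Summing over $j\ne t$ gives $\sum_{j\ne t}d_j\le8\varepsilon\omega(1+\sum_{j\ne t}d_j)$, so $\sum_{j\ne t}d_j\le C\rho$. Since $|\Cov(\xi_t,\xi_j)|\le\Var(\xi_t)\,d_j$ and $2|l_tl_j|\le l_t^2+l_j^2$,
\[
K''(\tau)\ge\sum_tl_t^2\Big(\Var\xi_t-\sum_{j\ne t}|\Cov(\xi_t,\xi_j)|\Big)\ge(1-C\rho)\sum_tl_t^2\Var\xi_t .
\]
Let $\pi_t=\nu_\tau(\xi_t=1)\le2\varepsilon$. The ratio $\pi_t/(1-\pi_t)$ is the mean of (\ref{eq:odds}) given $\xi_t=0$. By Jensen's inequality it is at least $o_te^{\tau l_t-8\varepsilon\omega}$. Therefore
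\[
K''(\tau)\ge(1-C\rho)\sum_to_t\,l_t^2e^{\tau l_t}.
\]
Since $\frac12\int_{-1}^1(1-|\tau|)l^2e^{\tau l}d\tau=\chi(l)$, the right side of (\ref{eq:K}) is at least $(1-C\rho)\sum_to_t\chi(2u_t)$.

It remains to average over $\tilde z$. Keep only the event $\xi_t=0$, and apply Jensen's inequality to the other errors given $z$. This gives
\[
\EE o_t\ge\gamma_te^{-4\gamma\omega}\,\EE\exp\Big\{-2z_t\sum_{j\in U}\theta^*_{tj}z_j\Big\}=\gamma_te^{-4\gamma\omega}.
\]
The equality holds because the exponential is $\mu(z^{(t)})/\mu(z)$, where $z^{(t)}$ is $z$ with coordinate $t$ flipped. Hence $R(f)\ge(1-C\rho)S$. \hfill$\square$

\subsubsection{Proof of Lemma 2}

Let $B_0$ be $B$ with the factor $e^{-2\theta xy}$ replaced by $1$. Then
\[
|B-B_0|\le2\gamma e^{2(\omega-|\theta|)}(e^{2|\theta|}-1)\le4\varepsilon|\theta| .
\]
Both $B$ and $B_0$ are at least $1/4$, so $|\log(B/B_0)|\le16\varepsilon|\theta|$. By (\ref{eq:link}),
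\[
B_0\,e^{xh+yh'}=m\,e^{x\phi_{\gamma_r}(h)+y\phi_{\gamma_s}(h')},\qquad m=m_{\gamma_r}(h)\,m_{\gamma_s}(h')\in[1,1+\varepsilon].
\]
Substituting into (\ref{eq:rep}) gives the stated formula with $K_0=\log(2\EE m/Z)$ and
\[
\tilde R=\frac{\EE[m\,\chi(W+T)]}{\EE m},\qquad W=\ip{u_\sigma}z-f(\tilde z),\qquad T=\kappa_\sigma(\tilde z)-\psi_{\gamma_r}(h)-\sigma\psi_{\gamma_s}(h').
\]
Let $D=\min\{1,\max_{\sigma'}|\ip{u_{\sigma'}}z-f_{\sigma'}(\tilde z)|\}$. The fields $h$ and $h'$ are half the sum and half the difference of $\ip{u_+}z$ and $\ip{u_-}z$. So (\ref{eq:psi}) gives $|T|\le6\varepsilon D$. Using $|\sinh W|\le\chi(W)+\sqrt{2\chi(W)}$,
\[
|\chi(W+T)-\chi(W)|\le|\sinh W||\sinh T|+\chi(T)\cosh W\le C\varepsilon\big(\chi(W)+D^2\big).
\]
Finally, $\EE D^2\le2R_+(f_+)+2R_-(f_-)$ and $|m/\EE m-1|\le\varepsilon$. The bound on $|\tilde R-R_\sigma(f)|$ follows. \hfill$\square$

\subsubsection{Proof of Lemma 3}

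Write $L=\log(np/\delta)$. By (\ref{eq:psi}), every candidate is bounded in absolute value by $3\omega+1$. Condition on the first half of the sample, and apply Hoeffding's inequality to each of the $O(np^2)$ candidates. With probability at least $1-\delta/4$, all the averages are within $Ce^{3\omega}\sqrt{L/n}$ of their means. Together with (\ref{eq:floor}) and $\lambda_n\le c$, this proves (i).

For the other parts we use the regret bound for exponential weights \citep[Theorem 2.2]{CL}. With $M$ experts, step $\zeta$, $k$ rounds and losses in an interval of length $I$, the regret is at most $\zeta^{-1}\log M+k\zeta I^2/8$. Here $M\le2p$, and $\|\nabla\ell\|_\infty\le5e^{3\omega}$ on the ball. So for every $w$ in the ball,
\[
\sum_{i\le n/2}\ip{\nabla\ell_i(w_i)}{w_i-w}\le C\omega e^{3\omega}\sqrt{nL}.
\]
Suppose that $F$ is convex and $\|\mathrm E\nabla\ell-\nabla F\|_\infty\le Ce^{3\omega}/\sqrt n$ on the ball, and fix $w$. The iterate $w_i$ depends only on earlier observations, and the summands above are bounded by $30\omega e^{3\omega}$. The Azuma--Hoeffding inequality and convexity then give, with probability at least $1-\delta/(8p^2)$,
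\begin{equation}\label{eq:otb}
F(\hat w^{g,g'}_\sigma)-F(w)\le\frac2n\sum_{i\le n/2}\ip{\nabla F(w_i)}{w_i-w}\le C\omega e^{3\omega}\sqrt{L/n}.
\end{equation}

For $g=g'=0$ we have $\mathrm E\ell(w)=A_\sigma(w)$ and $\psi_0=0$. Then (\ref{eq:otb}) with $F=A_\sigma$ and $w=u_\sigma$, together with (\ref{eq:floor}), gives (ii).

At $(g,g')=(\gamma_r,\gamma_s)$, the coefficient of $e^{-a\ip w{\tilde z}}$ in $\ell$ has conditional mean $\mathbf 1(x=a,y=\sigma a)$ given $(X,\tilde z)$. So $\mathrm E\ell(w)$ equals the convex function
\[
F(w)=2Z^{-1}e^{\sigma\theta}\big(1+R_\sigma(w)\big).
\]
If $\varepsilon\le1/6$, moving to a nearest grid point changes $\nabla\ell$ by at most $Ce^{3\omega}/\sqrt n$. In that case also $\|w_\sigma^\circ\|_1\le3\omega$. Then (\ref{eq:otb}) with $w=w^\circ_\sigma$ gives (iii), because $2Z^{-1}e^{\sigma\theta}\ge e^{-2\omega}/2$. We have used (\ref{eq:otb}) at most $2p^2$ times, so a union bound completes the proof. \hfill$\square$

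\subsection{Proof of Part (c)}\label{app:lower}

The construction places copies of the three-node example of \citet{BMS} in parallel. The calculation is a case of the star-triangle transformation \citep{Fis}.

Choose $N+1$ nodes $t$ other than $1$ and $2$. Let $v_t=\bar v$ for $N$ of them and $v_t=2\omega-N\bar v$ for the last. Set $\theta_{1t}=\theta_{2t}=v_t/2$, and let all other couplings be zero. Then $\theta\in\mathcal M(\omega,b)$. Misclassify only the chosen nodes, each at rate $\gamma$. The observed mass function is proportional to
\[
\prod_t\Big[(1-\gamma)e^{v_tx_t(x_1+x_2)/2}+\gamma e^{-v_tx_t(x_1+x_2)/2}\Big].
\]
Each factor is $1$ if $x_1\ne x_2$, and is given by (\ref{eq:link}) if $x_1=x_2$. In both cases it equals
\[
\exp\Big\{\tfrac12(1+x_1x_2)\log m_\gamma(v_t)+\tfrac12\phi_\gamma(v_t)\,x_t(x_1+x_2)\Big\}.
\]
So the observed law is that of an Ising model without misclassification, with
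\[
\theta'_{1t}=\theta'_{2t}=\tfrac12\phi_\gamma(v_t)\in[0,v_t/2],\qquad\theta'_{12}=\frac14\sum_t\log\big(1+4\gamma(1-\gamma)\sinh^2v_t\big).
\]
The total coupling at node $1$ or node $2$ is $\frac12\sum_t\log((1-\gamma)e^{v_t}+\gamma e^{-v_t})\le\omega$. Hence $\theta'$ has width at most $\omega$, for every $\gamma<1/2$.

If $\rho\le1/4$, then $\theta'_{12}\le\gamma\Psi\le b$ by (\ref{eq:psib}), so $\theta'\in\mathcal M(\omega,b)$. Finally, $4\gamma\sinh^2v_t\le\varepsilon$ and $\log(1+w)\ge w(1-w/2)$ for $w\ge0$. Therefore
\[
\theta'_{12}\ge(1-\gamma)(1-\varepsilon/2)\gamma\Psi\ge(1-2\rho)\gamma\Psi .
\]

The data have the same law under the two models. No estimator can, with probability tending to one, exclude $(1,2)$ under $\theta$ and include it under $\theta'$. Thus $\alpha^*\ge\theta'_{12}$. The matching upper bound on $\alpha^*$ follows from (a) and (b) with $\delta=1/n$. \hfill$\square$

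\section{Proof of Theorem 2}\label{app:2}

We keep the notation of Appendix \ref{app:1}.

\subsection{Upper Bound}

By parts (i) and (ii) of Lemma 3, with probability at least $1-\delta$,
\begin{equation}\label{eq:sand}
\inf_f\log A_\sigma(f)-C\lambda_n\le\log\hat A_\sigma\le\log A_\sigma(u_\sigma)+C\lambda_n
\end{equation}
for all pairs and both $\sigma$.

\emph{Case $\omega\ge1$.} Let $\Gamma=1-\gamma+\gamma e^{2\omega}$. From the definition of $B$,
\[
\Gamma^{-2}\le(1-\gamma+\gamma e^{-2\omega})^2\le B\le\Gamma^2 .
\]
The function $v\mapsto\log(1-\gamma+\gamma e^{2v})$ is convex and vanishes at $0$. Since $v_t\le\omega$ and $\sum_tv_t\le2\omega$,
\[
1+R_\sigma(u_\sigma)\le\prod_t(1-\gamma+\gamma e^{2v_t})\le\Gamma^2 .
\]
By (\ref{eq:rep}), the quantity $\frac12Ze^{-\sigma\theta}A_\sigma(f)$ is at least $\Gamma^{-2}$ for every $f$, and at most $\Gamma^4$ at $f=u_\sigma$. So (\ref{eq:sand}) gives
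\[
|\hat\theta_{rs}-\theta|\le3\log\Gamma+C\lambda_n\le15H+C\lambda_n ,
\]
where the last step uses $e^{2\omega}-1\le5\sinh^2\omega$.

\emph{Case $\omega<1$.} Fix $\sigma$ and $z$. Let $G(\tau)$ be $B(1,\sigma,z)$ with $(h,h')$ replaced by $(\tau h,\tau h')$. Then $B(a,\sigma a,z)=G(a)$, and
\[
e^{\sigma\theta}G(0)=\cosh\theta+\sigma\eta_r\eta_s\sinh\theta .
\]
On $[-1,1]$ we have $G\ge1/4$, $G'=O(\gamma\omega)$ and $G''=O(\gamma\omega^2)$. Hence $\log G(a)=\log G(0)+aD_1+O(\gamma\omega^2)$, where $D_1=G'(0)/G(0)=O(\gamma\omega)$. By (\ref{eq:rep}),
\[
A_\sigma(f)=\frac2Z\big(\cosh\theta+\sigma\eta_r\eta_s\sinh\theta\big)\,e^{O(\gamma\omega^2)}\,\EE\cosh\big(\ip{u_\sigma}z+D_1-f(\tilde z)\big).
\]
The last expectation is at least $1$. At $f=u_\sigma$, the argument of $\cosh$ is at most $2\sum_tv_t\xi_t+C\gamma\omega$ in absolute value. This bound is at most $C\omega$ and has mean $O(\gamma\omega)$, so the expectation is $1+O(\gamma\omega^2)$. Since $\gamma\omega^2\le2H$, (\ref{eq:sand}) gives
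\[
\hat\theta_{rs}=\artanh(\eta_r\eta_s\tanh\theta)+O(H+\lambda_n).
\]
The first term vanishes when $\theta=0$, and its absolute value is at least $\frac34(1-2\gamma)^2|\theta|$.

In both cases the claims about $\hat E_2$ follow once $C_1$ is large enough. Taking $\delta=1/n$ gives $\alpha^*\le CH/(1-2\gamma)^2$. The estimator that selects no edges shows that $\alpha^*\le\omega$.

\subsection{Lower Bound}

For $b=\omega$, the construction of Appendix \ref{app:lower} is the four-cycle, and $\theta'\in\mathcal M(\omega,\omega)$ for every $\gamma$. So $\alpha^*$ is at least (\ref{eq:cycle}), which is at least $H/2$. This suffices if $\gamma\le1/4$. It also suffices if $\gamma>1/4$ and $\omega\ge1$, since then $H\ge c\omega$.

Now let $\gamma>1/4$ and $\omega<1$. Put
\[
\tau=\omega/20,\qquad\eta=\max\{1-2\gamma,\sqrt\tau\}\le\tfrac12,\qquad k=\tau^2/\eta^2\in[4\tau^2,\tau].
\]
Consider two laws on three nodes:
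\[
P(x)=\tfrac18\big(1+\tau x_3(x_1+x_2)+\tau^2x_1x_2\big),\qquad P'(x)=\tfrac18\big(1+\tau x_3(x_1+x_2)+kx_1x_2\big).
\]
Both are positive and invariant under $x\mapsto-x$, so both are Ising models. Their couplings $\theta$ and $\theta'$ are Fourier coefficients of $\log8P$ and $\log8P'$. These functions are bounded by $4\tau$ in absolute value, so both widths are at most $8\tau\le\omega$. Moreover $\theta_{12}=0$, while
\[
e^{4\theta'_{12}}=\frac{(1+k)^2-4\tau^2}{(1-k)^2}\ge1+4(k-\tau^2)\ge1+3k .
\]
Misclassify node $3$ under $P$, and nodes $1$ and $2$ under $P'$, each at rate $(1-\eta)/2\le\gamma$. Both observed laws equal $\frac18(1+\eta\tau x_3(x_1+x_2)+\tau^2x_1x_2)$. Therefore
\[
\alpha^*\ge\theta'_{12}\ge\frac k2\ge c\min\Big\{\omega,\frac{\omega^2}{(1-2\gamma)^2}\Big\}.
\]
Since $H\le\omega^2$ in this range, the proof is complete. \hfill$\square$

\end{document}
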